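# Too Convex to Jump: A Short Proof of the SearchFair Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

SearchFair, the method of Lohaus, Perrot and von Luxburg, finds a fair classifier by bisecting on the weight of a convex penalty. Their main theorem says that the true unfairness of the learned classifier is continuous in this weight. We prove it with one chain of inequalities and one application of bounded convergence. The proof needs no lemma and no estimate of the penalty, so it also removes the assumption that the penalty is bounded. We then turn to their second theorem, on classifiers that are both fair and accurate. We show that its stated sample size is insufficient, and we give a short proof with a corrected one.

## 1. Introduction

Suppose that a learning algorithm has a dial. At one setting its classifier favors one group, and at another it favors the other group. It is tempting to conclude that some setting in between favors neither. However, a classifier makes yes-or-no decisions, and many of them might flip at once. Lohaus et al. (2020) proved that this does not happen under natural conditions on a strongly convex learning problem. This result, their Theorem 1, is the basis of the fairness guarantee of SearchFair.

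The central step is to show that the minimizer of an objective moves continuously with a parameter. Three kinds of assumptions are commonly used for this. One can bound the perturbing term uniformly (Lohaus et al., 2020). One can work in finite dimension and use compactness (Hamada & Ichiki, 2019; Mizota et al., 2021). Or one can require Lipschitz derivatives (Mairal, 2013, Lemma B.6). Our argument uses none of them.

**Motivation: the penalty does not need to be estimated.** The original proof compares two nearby objectives, isolates the change in the penalty, and bounds it. We show that all of this can be skipped. A nearby objective is a mixture of two fixed ones. After subtracting constants, the mixture is nonnegative everywhere and almost zero at the old minimizer. By strong convexity, it cannot also be almost zero far away.

**Contributions.** Section 4 proves the main theorem of Lohaus et al. (2020) at full strength and under fewer hypotheses. Section 5 is independent of it and treats their Theorem 2. That statement is false as printed, so we give a counterexample and prove a corrected version.

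## 2. Problem Setting

An example $(x,s,y)$ consists of features $x\in\mathcal X$, a sensitive attribute $s\in\{-1,1\}$, and a label $y\in\{-1,1\}$. Examples are drawn from a distribution $\mathcal D$ with $p_1=\mathbb P[s=1]\in(0,1)$. We write $\mathbb P_s$ for the law of $x$ within group $s$. A function $f:\mathcal X\to\mathbb R$ predicts the positive class when $f(x)>0$.

**Demographic parity.** Unfairness is measured by the signed difference

$$\mathrm{DDP}(f)=\mathbb P_1[f(x)>0]-\mathbb P_{-1}[f(x)>0].$$

**Equality of opportunity.** The score $\mathrm{DEO}(f)$ is the same difference with both laws also conditioned on $y=1$.

**The learning problem.** Let $\mathcal F$ be a convex set of functions in a normed space, possibly the whole space. Fix a training set and $\beta>0$. For $\lambda\ge0$, let

$$G_\lambda(f)=\hat L(f)+\lambda R(f)+\beta\,\Omega(f),\qquad f_\lambda=\operatorname*{arg\,min}_{f\in\mathcal F}G_\lambda(f).$$

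Here $\hat L$ is the empirical risk, $R$ is a convex relaxation of DDP, and $\Omega$ is a regularizer, all real valued. As in the original statement, the minimizers are taken to exist. We write $\mathcal F_\Lambda=\{f_\lambda:\lambda\ge0\}$.

The only property of an $m$-strongly convex function $G$ that we use is its defining inequality at the midpoint, with $m>0$:

$$G\Big(\frac{f+h}{2}\Big)\le\frac{G(f)+G(h)}{2}-\frac m8\|f-h\|^2. \tag{1}$$

**The original theorem.** Lohaus et al. (2020) prove that $\lambda\mapsto\mathrm{DDP}(f_\lambda)$ is continuous under six conditions:

- (i) each $G_\lambda$ is $m$-strongly convex;
- (ii) $|R|\le B$ on $\mathcal F$;
- (iii) $\mathcal F_\Lambda$ is a metric space;
- (iv) each evaluation $f\mapsto f(x)$ is continuous;
- (v) each $f_\lambda$ is Lebesgue measurable, with a Lebesgue null zero set in each group;
- (vi) both groups have measurable densities.

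Continuity in (iv) is meant with respect to the norm in (i). The original proof uses it in this sense, and the statement is false for an unrelated metric (Section A.1).

## 3. When Existing Arguments Need More

### 3.1. Bounding the Penalty

The original proof has two lemmas. The first applies strong convexity, regroups the terms of two objectives, and cancels them by optimality to reach

$$\frac m4\|f_\lambda-f_{\lambda'}\|^2\le(\lambda'-\lambda)\Big(R(f_\lambda)-R\Big(\frac{f_\lambda+f_{\lambda'}}2\Big)\Big).$$

The moving minimizer $f_{\lambda'}$ appears on both sides, and condition (ii) removes it from the right. The second lemma checks the hypotheses of a theorem on parametric integrals (Elstrodt, 1996) to show that acceptance rates are continuous in $f$.

**A bounded penalty is a real restriction.** Suppose that $\mathcal F$ is a vector space and that (ii) holds. For $f,h\in\mathcal F$ and $k\ge1$, convexity gives

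$$R(h)\le\Big(1-\frac1k\Big)R(f)+\frac1kR\big(f+k(h-f)\big)\le\Big(1-\frac1k\Big)R(f)+\frac Bk .$$

Letting $k\to\infty$ and exchanging $f$ and $h$ shows that $R$ is constant. Hence (ii) excludes the hinge penalty of SearchFair on unconstrained linear classifiers, even for bounded $\mathcal X$. The original argument can be extended to this case, but it needs a further step that controls $R$ along the path.

### 3.2. Other Arguments

**Weighted sums of objectives.** Continuity of the minimizer in the weights is known in multiobjective optimization. Hamada & Ichiki (2019, Lemmas 11 and 12) add two quadratic growth inequalities, which again leaves the moving minimizer on both sides. They bound the right side by first proving that the Pareto set in $\mathbb R^n$ is compact. Mizota et al. (2021) remove their differentiability assumption, and De Bernardi et al. (2023) study continuous strictly convex objectives.

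**Lipschitz bounds on fairness.** Mangold et al. (2023) use the fact that only predictions with a small margin can change under a small perturbation. They obtain a pointwise Lipschitz bound on fairness. It requires an integrable inverse margin, which conditions (v) and (vi) do not provide.

## 4. New Proof of Guaranteed Fairness

We keep two standard tools from the original proof, the midpoint inequality (1) and passage to the limit under an integral. The simplification comes from the function to which we apply (1).

**Theorem 1 (Continuity of DDP).** *Suppose that*

- *(a) each $G_\lambda$ is $m$-strongly convex;*
- *(b) for each $x$, the map $f\mapsto f(x)$ is norm-continuous on $\mathcal F_\Lambda$;*
- *(c) each $f_\lambda$ is measurable and $\mathbb P_s[f_\lambda(x)=0]=0$ for $s=\pm1$.*

*Then $\lambda\mapsto\mathrm{DDP}(f_\lambda)$ is continuous on $[0,\infty)$.*

*Proof.* Fix two distinct weights $\lambda,\lambda'\ge0$. For $t\in[0,1]$, put $\lambda_t=(1-t)\lambda+t\lambda'$ and

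$$H_t=(1-t)\,(G_\lambda-\min G_\lambda)+t\,(G_{\lambda'}-\min G_{\lambda'}).$$

Then $H_t\ge0$ and $H_t(f_\lambda)=tc$, where $c=H_1(f_\lambda)$ does not depend on $t$. The objective is affine in the weight, so $H_t$ equals $G_{\lambda_t}$ minus a constant. Therefore $H_t$ satisfies (1), and $H_t(f_{\lambda_t})\le H_t(f_\lambda)=tc$. Hence

$$0\;\le\;H_t\Big(\frac{f_\lambda+f_{\lambda_t}}2\Big)\;\le\;tc-\frac m8\,\|f_{\lambda_t}-f_\lambda\|^2. \tag{2}$$

Let $t\to0$ along any sequence. By (2) and (b), $f_{\lambda_t}(x)\to f_\lambda(x)$ for every $x$. By (c), this limit is nonzero $\mathbb P_s$-almost surely, so $\mathbb I_{f_{\lambda_t}(x)>0}\to\mathbb I_{f_\lambda(x)>0}$ almost surely in both groups. Bounded convergence gives $\mathrm{DDP}(f_{\lambda_t})\to\mathrm{DDP}(f_\lambda)$. Taking $\lambda'>\lambda$ gives right continuity, and taking $\lambda'<\lambda$ gives left continuity when $\lambda>0$. □

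Theorem 1 contains the original theorem. Condition (a) is (i), and (b) is (iii) and (iv). Condition (c) follows from (v) and (vi), because a law with a density gives probability zero to Lebesgue null sets.

Condition (ii) is not used. Indeed, the penalty never appears in the proof, and the uniform bound $B$ is replaced by the single number $c$. In particular, the theorem applies directly to the objective of SearchFair, with coefficient vectors $\alpha\in\mathbb R^d$, hinge loss, hinge penalty, and $\Omega=\|\alpha\|_2^2$. This objective is continuous and $2\beta$-strongly convex, so it has a minimizer, and evaluations are linear in $\alpha$. Only (c) remains as an assumption.

**Corollary 1 (Existence of a fair classifier).** *Under (a)–(c), if $\mathrm{DDP}(f_{\lambda_+})>0>\mathrm{DDP}(f_{\lambda_-})$, then $\mathrm{DDP}(f_{\lambda_0})=0$ for some $\lambda_0$ between $\lambda_+$ and $\lambda_-$.*

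This follows from Theorem 1 and the intermediate value theorem. We used nothing about the two laws except (c). Thus both results also hold for DEO, with the laws in (c) conditioned on $y=1$.

## 5. Fair and Accurate Classifiers Revisited

Continuity gives fairness but says nothing about accuracy. For this, Lohaus et al. (2020) adapt the good similarities of Balcan et al. (2008). Let $K:\mathcal X\times\mathcal X\to[-1,1]$, and let $S=\{(x_i',s_i',y_i')\}_{i=1}^d$ be independent landmarks drawn from $\mathcal D$. A *separator* is a function $f(x)=\sum_{i=1}^d\alpha_iK(x,x_i')$ with $\alpha\in\mathbb R^d$. Let $\ell$ be a convex, nonnegative, nonincreasing loss with Lipschitz constant $L>0$.

**Definition 1 (Good and fair similarity; Lohaus et al., 2020).** *Let $\gamma,\tau>0$. The similarity $K$ is $(\varepsilon,\gamma,\tau)$-good and $(\mu,\nu)$-fair if there is a possibly random indicator $r$ of "reasonable" examples with $\mathbb P[r=1]\ge\tau$ such that $g(x)=\mathbb E[y'K(x,x')\mid r(x',s',y')=1]$ satisfies*

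$$\mathbb E\,\ell\Big(\frac{yg(x)}\gamma\Big)\le\varepsilon,\qquad \big|\mathbb P_1[g\ge\gamma]-\mathbb P_{-1}[g\ge\gamma]\big|\le\mu,\qquad \mathbb P[|g|<\gamma]\le\nu .$$

Write $M=\max\{1/p_1,1/(1-p_1)\}$. Their Theorem 2 takes such a $K$, any $\varepsilon_1>0$, any $0<\delta<\frac{\gamma\varepsilon_1}{2(L+\ell(0))}$, and

$$d\ge\frac1\tau\Big[\frac{L^2}{\gamma^2\varepsilon_1^2}+\frac3\delta+\frac{4L}{\delta\gamma\varepsilon_1}\sqrt{\delta(1-\tau)\log(2/\delta)}\Big]. \tag{3}$$

It asserts that, with probability at least $1-\frac52\delta$, some separator satisfies

$$\mathbb E\,\ell\Big(\frac{yf(x)}\gamma\Big)\le\varepsilon+\varepsilon_1,\qquad|\mathrm{DDP}(f)|\le\mu+(\nu+2\delta)M. \tag{4}$$

**The stated number of landmarks is too small.** The original proof needs at least $2\log(8/\delta^2)/\gamma^2$ reasonable landmarks, and (3) does not ensure this. The next result shows that no other proof can close the gap.

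**Proposition 1 (Few landmarks force unfairness).** *Let $0<\gamma\le1/4$ and $d\ge1$, and let $\ell$ be the hinge loss. There are a distribution with $p_1=1/2$ and a symmetric, $(0,\gamma,1)$-good, $(0,0)$-fair similarity with the following property. With probability at least $1/2$ over $S$, every separator with $\mathbb E\,\ell(yf(x)/\gamma)<1/2$ has*

$$\mathrm{DDP}(f)\ge\tfrac14e^{-8\gamma^2d}.$$

The proof is in Section A.2. To obtain a counterexample, take $\varepsilon_1=1/4$, $\delta=\gamma/20$, and $d=\lceil16/\gamma^2+60/\gamma\rceil$. These values satisfy (3) and the restriction on $\delta$. For $\gamma\le1/100$ we have $\gamma^2d\le17$, so the lower bound is at least the absolute constant $e^{-136}/4$. Yet (4) promises $|\mathrm{DDP}(f)|\le\gamma/5$ with probability greater than $1/2$. This is a contradiction for small enough $\gamma$. The example concerns the rate in (3), and we have not optimized its constants.

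**A corrected number of landmarks suffices.** For $\varepsilon_1=1/4$ and $\delta<1/5$, Proposition 1 shows that guaranteeing (4) requires $d\ge\log(1/(16\delta))/(8\gamma^2)$. The next theorem matches this order.

**Theorem 2 (A fair and accurate separator).** *Let $K$ be $(\varepsilon,\gamma,\tau)$-good and $(\mu,\nu)$-fair. Let $\varepsilon_1>0$, $0<\delta<1$, and $\eta=\min\{1,\gamma,\gamma\varepsilon_1/L\}$. If*

$$d\ge\frac{8\log(1/\delta)}{\tau\eta^2},$$

*then, with probability at least $1-2\delta$, some separator satisfies (4), even with $\nu+\delta$ in place of $\nu+2\delta$.*

The proof, in Section A.3, derives accuracy and fairness from a single event. Because of the term $3/\delta$ in (3), Theorem 2 recovers the printed statement whenever $\delta\log(1/\delta)\le3\eta^2/8$.

## 6. Conclusion

The guarantee behind SearchFair follows from inequality (2) and bounded convergence. Viewing the objective as a mixture of two nonnegative functions removes both the perturbation estimate and the boundedness assumption that it required. The companion result on similarity functions also has a short proof, once its sample size is corrected.

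## References

Balcan, M.-F., Blum, A., and Srebro, N. Improved guarantees for learning via similarity functions. In *Conference on Learning Theory*, 2008.

De Bernardi, C. A., Miglierina, E., Molho, E., and Somaglia, J. Stochastic approximation in convex multiobjective optimization. arXiv:2303.01797, 2023.

Elstrodt, J. *Maß- und Integrationstheorie*. Springer, 1996.

Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

Hamada, N. and Ichiki, S. Simpliciality of strongly convex problems. arXiv:1912.09328, 2019.

Lohaus, M., Perrot, M., and von Luxburg, U. Too relaxed to be fair. In *International Conference on Machine Learning*, 2020.

Mairal, J. Optimization with first-order surrogate functions. In *International Conference on Machine Learning*, 2013.

Mangold, P., Perrot, M., Bellet, A., and Tommasi, M. Differential privacy has bounded impact on fairness in classification. In *International Conference on Machine Learning*, 2023.

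Maurer, A. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

Mizota, Y., Hamada, N., and Ichiki, S. All unconstrained strongly convex problems are weakly simplicial. arXiv:2106.12704, 2021.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A. Supplementary Proofs

The proof of Theorem 1 does not depend on this section. We justify the reading of condition (iv), and then prove Proposition 1 and Theorem 2.

### A.1. The Metric Must Be Tied to the Norm

If any metric were allowed, the discrete metric would always satisfy (iii) and (iv). The remaining conditions do not imply continuity.

Let $\mathcal F$ consist of the continuous functions $[-1,1]\to[-1,1]$ that are constant on $[-1,0]$, with $\|f\|^2=\int_0^1f^2$. Take

$$\hat L=0,\qquad\beta\,\Omega(f)=\|f-1\|^2,\qquad R(f)=\int_0^1\frac{(f(x)+1)^2}{\sqrt x}\,dx\in[0,8].$$

Pointwise minimization gives $f_0=1$. For $\lambda>0$, it gives $f_\lambda(x)=(\sqrt x-\lambda)/(\sqrt x+\lambda)$ on $[0,1]$, and hence $f_\lambda=-1$ on $[-1,0]$.

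Let $\mathbb P_1$ and $\mathbb P_{-1}$ be uniform on $[0,1]$ and $[-1,0]$, respectively. Conditions (i), (ii), (v) and (vi) hold. However, $\mathrm{DDP}(f_0)=0$, while $\mathrm{DDP}(f_\lambda)=1-\lambda^2$ for $0<\lambda\le1$.

### A.2. Proof of Proposition 1

In one group, we make every separator a weighted vote of weakly biased coins. The same obstruction limits majority votes in boosting (Freund, 1995). We quantify it with the classical Bhattacharyya bound for two hypotheses (see Tsybakov, 2009, Chapter 2), which we derive below.

**Construction.** Let $N=d^2$. Let $h$ be the 1-periodic function equal to $1$ on $[0,\frac12+\gamma)$ and to $-1$ on $[\frac12+\gamma,1)$, so that its mean is $2\gamma$. Draw $x=(s,j,u)$ uniformly from $\{-1,1\}\times\{1,\dots,N\}\times[0,1)^N$. The first coordinate is the sensitive attribute. Every example has label $1$ and is reasonable. Define

$$K(x,x')=\begin{cases}1&\text{if }s=s'=1,\\ h(u_{j'}+u'_j)&\text{if }s=s'=-1,\\ 0&\text{otherwise.}\end{cases}$$

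For fixed $x$ and random $x'$ in either group, $u_{j'}+u'_j$ is uniform modulo 1. Hence $g=1/2$ on group $1$ and $g=\gamma$ on group $-1$. Since $g\ge\gamma$ everywhere, $K$ is $(0,\gamma,1)$-good and $(0,0)$-fair.

**Lower bound.** With probability at least $1-\binom d2/N\ge1/2$, the landmarks have distinct indices $j'_1,\dots,j'_d$. Fix such an $S$ and a separator $f$ with loss below $1/2$. On group $1$, the function $f$ is constant. This constant is positive, since otherwise that group alone contributes at least $1/2$ to the loss. Thus $\mathrm{DDP}(f)=\mathbb P_{-1}[f\le0]$.

Let $I=\{i:s_i'=-1\}$ and $k=|I|\le d$. On group $-1$ we have $f=\sum_{i\in I}\alpha_i\xi_i$ with $\xi_i=K(x,x'_i)$. Given $j$, the $\xi_i$ depend on distinct coordinates of $u$, so they are independent signs with mean $2\gamma$. Their joint law $q$ does not depend on $j$, and it satisfies

$$q(z)\,q(-z)=4^{-k}(1-4\gamma^2)^k\qquad\text{for all }z\in\{-1,1\}^I .$$

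Let $A=\{z:\sum_{i\in I}\alpha_iz_i\le0\}$. Since $A\cup(-A)$ is the whole cube, $|A|\ge2^{k-1}$. By the Cauchy–Schwarz inequality,

$$\mathrm{DDP}(f)=q(A)\ge q(A)\,q(-A)\ge\Big(\sum_{z\in A}\sqrt{q(z)q(-z)}\Big)^2\ge\tfrac14(1-4\gamma^2)^k\ge\tfrac14e^{-8\gamma^2d}.$$

The last step uses $1-a\ge e^{-2a}$ for $0\le a\le1/2$. □

### A.3. Proof of Theorem 2

As in Balcan et al. (2008) and Lohaus et al. (2020), we approximate $g$ by an average over reasonable landmarks. We divide by their expected number, which avoids a random denominator. We then average one exponential moment and apply the inequalities of Markov and Jensen, as in PAC-Bayesian proofs (e.g., Maurer, 2004).

**One good event.** Let $p=\mathbb P[r=1]$ and $n=pd\ge8\log(1/\delta)/\eta^2$. Draw the indicators $r_i$ together with $S$, and set

$$f(x)=\frac1n\sum_{i=1}^dW_i(x),\qquad W_i(x)=r_i\,y_i'\,K(x,x_i').$$

For fixed $x$, the $W_i$ are independent, with $|W_i|\le1$, $\mathbb EW_i=pg(x)$, and $\mathbb EW_i^2\le p$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{tW_i}\le e^{p(tg(x)+t^2)}$ for $|t|\le1$. Multiplying over $i$ gives $\mathbb E_S\,e^{tn(f(x)-g(x))}\le e^{nt^2}$.

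Put $Z(x)=\exp\big(\frac{n\eta}2(|f(x)-g(x)|-\eta)\big)$. Using $t=\pm\eta/2$, we obtain

$$\mathbb E_S\,Z(x)\le2e^{-n\eta^2/4}\le2\delta^2 .$$

By Fubini's theorem and Markov's inequality, $\mathbb E_xZ(x)\le\delta$ with probability at least $1-2\delta$. Fix an outcome in this event.

**Accuracy.** As $\mathbb E_xZ\le1$, Jensen's inequality gives $\mathbb E_x|f-g|\le\eta$. The loss is $L$-Lipschitz, so

$$\mathbb E\,\ell\big(yf(x)/\gamma\big)\le\varepsilon+L\eta/\gamma\le\varepsilon+\varepsilon_1 .$$

**Fairness.** We have $\mathbb P[|f-g|\ge\eta]=\mathbb P[Z\ge1]\le\delta$. Therefore the set $E=\{|g|<\gamma\}\cup\{|f-g|\ge\eta\}$ has probability at most $\nu+\delta$. Since $\eta\le\gamma$, outside $E$ we have $f>0$ exactly when $g\ge\gamma$. Hence

$$|\mathrm{DDP}(f)|\le\mu+\mathbb P_1[E]+\mathbb P_{-1}[E]\le\mu+M\,\mathbb P[E]\le\mu+(\nu+\delta)M.\qquad\square$$
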